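# A (ln ρ + 4)-Approximation for Dynamic Assortment Optimization under Rank-Based Choice and Arbitrary Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study joint assortment and inventory planning with stock-out substitution. A retailer stocks at most $C$ units, and a random number of customers then arrive with independent, identically distributed preference lists. Let $\rho$ be the ratio between the largest and smallest price. Aouad, Levi and Segev approximate this problem within factor $O(\log\rho)$ when the demand has an increasing failure rate. Recent work on uniform prices yields a factor of about $2.5(1+\ln\rho)$ for arbitrary demand.

We give a deterministic $(\ln\rho+4)$-approximation for every rank-based choice model and every finitely supported demand distribution. Its running time is polynomial in the input size, the capacity and the maximal number of arrivals. Thus, the capacity constraint, the stock-outs and the demand uncertainty together add only a constant to the factor $1+\ln\rho$ known for a single customer and no capacity. The guarantee holds even against a seller who observes each customer's list and decides which listed product she receives. Relative to that benchmark, it is best possible up to an additive 3.

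**Keywords:** Assortment Planning, Inventory Management, Dynamic Substitution, Choice Models, Approximation Algorithms.

## 1 Introduction

A retailer with limited space has to decide which products to carry and how deeply to stock them. More products attract more customers, while deeper stock keeps each product available for longer. Price differences add a third concern, since a cheap product can draw customers away from an expensive one. All three effects change over the season, as products sell out and later customers substitute (Mahajan and van Ryzin 2001).

We consider this problem in the general model of Aouad, Levi and Segev (2019), where choices follow an arbitrary distribution over preference lists. The standard way to handle prices is to discard all products below a threshold and treat the others as equally priced. With $\rho=p_{\max}/p_{\min}$, the threshold loses a factor of $1+\ln\rho$, and the uniform-price subroutine loses a constant factor. In the existing analyses these two losses multiply. We show that they can be made to add.

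**Directly-related work.** With one customer and no capacity, the best price threshold is a $(1+\ln\rho)$-approximation. Berbeglia and Joret (2020) prove this in the sharper form $\Delta$ defined in (1) below. Aouad, Farias, Levi and Segev (2018) show that a factor of $O(\log^{1-\epsilon}\rho)$ is NP-hard to attain, for every fixed $\epsilon>0$.

For the dynamic problem, Aouad, Levi and Segev (2019) assume that the demand has an increasing failure rate (IFR). They obtain a $0.193$ fraction of the optimum under uniform prices (their Theorem 2.1). Under general prices they obtain a factor of $\frac{8e-4}{e-1}\lceil\log_2\rho\rceil\approx 14.9\ln\rho$ (their Theorem 2.2). Feldman, Huang and Zhang (2026) reduce the dynamic problem to the static problem with a cardinality constraint. Their reduction retains a $0.4328$ fraction of the static guarantee for IFR demand, and a $0.486$ fraction for deterministic or Poisson demand.

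Sun and Udwani (2026) remove the IFR assumption under uniform prices, where they obtain a $(1-1/e)^2$ fraction of the optimum. Combined with price thresholding, this gives a factor of $(\frac{e}{e-1})^2\Delta\approx2.5027\,\Delta$, the best bound we know of in the literature for the general problem. A better subroutine, used in the same way, cannot bring the coefficient of $\Delta$ below $e/(e-1)$ unless P = NP, because the uniform-price problem contains maximum coverage (Feige 1998).

### 1.1 Our results

Let $r_1<\dots<r_K$ be the distinct prices, let $r_0=0$, and define

$$\Delta=\sum_{k=1}^K\frac{r_k-r_{k-1}}{r_k}\;\le\;\min\{K,\;1+\ln\rho\}. \tag{1}$$

**An additive guarantee.** Our main result, Theorem 2.1, is a deterministic $(\Delta+3)$-approximation for any distribution over preference lists and any finitely supported demand. It removes the IFR assumption from Theorem 2.2 of Aouad, Levi and Segev, and lowers the coefficient of $\ln\rho$ from about $2.5$ to $1$. For narrow price ranges, Theorem 2.2 bounds the factor of the same algorithm by $2.5015\,\Delta$, and by a quantity that tends to $2.001\,\Delta$ as $C$ grows.

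**Stronger benchmarks.** Both guarantees hold against a seller who assigns listed products to customers adaptively. If this seller also foresees all lists once the stock is in place, the factor is at most $\Delta+4$. For every set of $K$ prices and every $C\ge K$, there is an instance in which no inventory vector earns more than a $1/\Delta$ fraction of the adaptive benchmark. This tightness statement concerns the benchmark, and is not a computational lower bound.

**Techniques.** Arrange the benchmark's units by increasing price. For each threshold, we construct an inventory that recovers the expected sales of the eligible units, with each unit discounted in proportion to the fraction of the capacity lying between it and the threshold. The first eligible units are recovered almost fully. A unit contributes to the discounts of more expensive units, but these must sell rarely, or else a higher threshold would already be very profitable. Summing over units bounds the total discount by a constant number of thresholds' worth of revenue.

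Several ingredients are borrowed. The newsvendor lower bound is that of Aouad, Levi and Segev, and the greedy inequality is due to Nemhauser, Wolsey and Fisher (1978). A base quantity plus a demand-proportional quantity is also the form of allocation used by Feldman, Huang and Zhang. The quadratic bound on lost sales follows Scarf (1958), and the recursion in Lemma 2.4 is of the kind used for online allocation by Devanur et al. (2019). Our contribution lies in the discounted guarantee (Lemma 2.5) and its summation over thresholds (Section 2.3).

### 1.2 Problem formulation

**Products and inventories.** There are $n$ products with prices $p_i>0$. An inventory vector $U\in\mathbb Z_+^n$ is feasible if $\sum_i u_i\le C$, where $C$ is a positive integer.

**The consumption process.** A random number $M$ of customers arrive in sequence. The distribution of $M$ is known and is supported on $\{0,\dots,\bar M\}$. Customers draw preference lists from a common distribution, independently of each other and of $M$. Each customer buys one unit of the first product on her list that is in stock, if there is one.

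**Objective.** We wish to maximize the expected revenue $\mathbb E[\mathcal R(U)]$ over feasible vectors. The maximum is denoted by $\mathrm{OPT}$.

**The adaptive benchmark.** An *adaptive policy* stocks at most $C$ units and is then told $M$. At each arrival, it sees the customer's list and sells her either one remaining unit of any listed product or nothing. It does not see future lists. Let $\mathrm{OPT}^+$ be the best expected revenue of such a policy. Selling the first available product is one such policy, so $\mathrm{OPT}\le\mathrm{OPT}^+$.

**Additional notation.** For an assortment $S$, let $\psi_i(S)$ be the probability that $i$ is the first product of $S$ on a random list. Let $V(S)=\sum_{i\in S}\psi_i(S)$ be the probability that the list meets $S$. The lists may be given explicitly, or through a polynomial-time procedure for computing $\psi_i(S)$. We assume that $V(\{i\})>0$ for all $i$, since deleting the other products does not increase $\Delta$. Finally, $\mathcal P_k=\{i:p_i\ge r_k\}$.

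## 2 General choice model

The two theorems below refer to one deterministic algorithm, whose running time is polynomial in the input size, $C$ and $\bar M$.

**Theorem 2.1.** *For every distribution over preference lists and every finitely supported demand, the algorithm returns a feasible vector $U$ with*

$$\mathbb E[\mathcal R(U)]\;\ge\;\frac{\mathrm{OPT}^+}{\Delta+3}\;\ge\;\frac{\mathrm{OPT}}{\ln\rho+4}.$$

For $C\ge2$, put $\gamma=1.001/(C-1)$.

**Theorem 2.2.** *In the same setting, $\mathrm{OPT}^+\le C\cdot\mathbb E[\mathcal R(U)]$. If $C\ge2$, then also*

$$\mathrm{OPT}^+\le(1+\gamma C)\,\Delta\cdot\mathbb E[\mathcal R(U)].$$

*In particular, the approximation factor is at most $2.5015\,\Delta$ for every $C$.*

### 2.1 Algorithm

The algorithm generates a short list of assortments, stocks each according to a newsvendor bound, and keeps the best.

**Step 1 (selection).** The list contains all single-product assortments. For each $k\in[K]$, it also contains the following two.

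- *The balanced assortment $H_k$, when $C\ge2$.* Start with $S=\{i\}$, where $i$ maximizes $V(\{i\})$ over $\mathcal P_k$. If some $i\in S$ has $\psi_i(S)<V(S)/C$, remove it. Otherwise, if some $i\in\mathcal P_k$ has $V(S\cup\{i\})>(1+\gamma)V(S)$, add it. Repeat until neither move applies, and call the result $H_k$.

- *The greedy assortment $G_k$, when $C\ge5$.* Let $B$ be an integer nearest to $3C/8$. Starting from the empty set, perform $C-B$ steps, each adding a product of $\mathcal P_k$ that increases $V$ the most. Once all of $\mathcal P_k$ has been added, the remaining steps do nothing.

**Newsvendor lower bound.** Suppose that only products of $S$ are stocked. A customer whose first choice in $S$ is $i$ buys $i$ whenever it is available. The number $Y_i$ of such customers is distributed as $\mathrm{Bin}(M,\psi_i(S))$, and product $i$ sells at least $\min\{Y_i,u_i\}$ units. Accordingly, define

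$$W(S)=\max\Big\{\sum_{i\in S}p_i\,\mathbb E[\min\{Y_i,b_i\}]:\ b\in\mathbb R_+^S,\ \sum_{i\in S}b_i\le C\Big\}.$$

The $i$-th term has slope $p_i\Pr[Y_i\ge\ell]$ on $[\ell-1,\ell]$, and these slopes are non-increasing in $\ell$. Taking the $C$ largest slopes therefore gives an integral maximizer $U_S$, with $\mathbb E[\mathcal R(U_S)]\ge W(S)$.

**Step 2 (allocation).** Return $U=U_S$ for the listed assortment $S$ with the largest $W(S)$. We denote this largest value by $A$, so that $\mathbb E[\mathcal R(U)]\ge A$.

**Running time.** The local search makes $O(C\log C)$ moves, as shown in Appendix A.1. Each value $W(S)$ requires $O(nC)$ binomial tail probabilities for each $m\le\bar M$. The demand distribution is used only in Step 2.

### 2.2 Analysis of a single price threshold

For a real vector $b\in\mathbb R_+^S$, write

$$\mathcal N_m(S,b)=\sum_{i\in S}\mathbb E\big[\min\{Y_i,b_i\}\,\big|\,M=m\big].$$

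If $S\subseteq\mathcal P_k$ is a listed assortment and $\sum_i b_i\le C$, then

$$r_k\cdot\mathbb E[\mathcal N_M(S,b)]\le A. \tag{2}$$

The vectors $b$ used below do not depend on $m$. We can thus argue for each $m$ separately and then average, which is why no assumption on the shape of the demand distribution is needed.

**The benchmark's units.** Fix an adaptive policy. By averaging, we may assume that its initial stock is deterministic. By adding units that it never sells, we may assume that it stocks exactly $C$ units. Number these units by non-decreasing price, and let unit $j$ occupy the interval $(j-1,j]$.

For $z\in(0,C]$, let $q(z)$ be the price of unit $\lceil z\rceil$. Let $x_m(z)\in[0,1]$ be the probability that this unit is sold, given $M=m$, and let $x(z)=\mathbb E[x_M(z)]$. For an interval $I$ of length $|I|$, put

$$X_m(I)=\int_I x_m(z)\,dz,\qquad X(I)=\int_I x(z)\,dz.$$

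Let $z_k$ be the number of units priced below $r_k$. The units of products in $\mathcal P_k$ occupy $(z_k,C]$, and $q(z)=\sum_{k:z_k<z}(r_k-r_{k-1})$. Hence, the policy's expected revenue is

$$\mathrm{Rev}=\int_0^C q(z)x(z)\,dz=\sum_{k=1}^K(r_k-r_{k-1})\,X\big((z_k,C]\big). \tag{3}$$

A unit of product $i$ can be sold only if some customer lists $i$. Stocking one unit of $i$ alone yields a sale in precisely that event. Since single-product assortments are listed,

$$q(z)x(z)\le A\quad\text{for all } z\in(0,C]. \tag{4}$$

**Upper bounds on the benchmark's sales.** Fix $m$ and an interval $I\subseteq(z_k,C]$. Give unit $j$ the weight $c_j=|I\cap(j-1,j]|$. Let $\sigma_t$ be the expected total weight sold to the first $t$ customers, given $M=m$. Then $\sigma_0=0$ and $\sigma_m=X_m(I)$.

**Lemma 2.3.** *Suppose that $V(S\cup\{i\})-V(S)\le\delta$ for every $i\in\mathcal P_k$. Then, for $0\le t<m$,*

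$$\sigma_{t+1}-\sigma_t\le V(S)+\delta\,(|I|-\sigma_t).$$

*In particular, $X_m(I)\le m\,(V(S)+\delta|I|)$.*

*Proof.* If the list of customer $t+1$ meets $S$, she receives weight at most 1. Otherwise, she receives at most the total weight of the remaining units whose products she lists. For a unit of product $i\in\mathcal P_k$, her list misses $S$ and contains $i$ with probability $V(S\cup\{i\})-V(S)\le\delta$. This event is independent of whether the unit is still in stock. The expected remaining weight is $|I|-\sigma_t$, which gives the first inequality. Summing over $t$ gives the second. ∎

**The balanced assortment.** Our first guarantee bounds the sales of any interval of eligible units.

**Lemma 2.4.** *Let $C\ge2$. For every $k$ and every interval $I\subseteq(z_k,C]$,*

$$r_k\,X(I)\le(1+\gamma|I|)\,A.$$

*Proof.* Write $V=V(H_k)$, $\psi_i=\psi_i(H_k)$ and $h=V/C$. Let $b_i=\psi_i/h$. These quantities sum to $C$, and each is at least 1 because no removal applies.

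For an integer $Y\ge0$ and a real $b\ge1$, Bernoulli's inequality gives $\min\{Y,b\}\ge b(1-(1-1/b)^Y)$, where $0^0=1$. Given $M=m$, the expectation of $(1-1/b_i)^{Y_i}$ is $(1-\psi_i/b_i)^m=(1-h)^m$. Therefore,

$$\mathcal N_m(H_k,b)\ge C\big(1-(1-h)^m\big). \tag{5}$$

Since no addition applies, Lemma 2.3 holds with $S=H_k$ and $\delta=\gamma V\ge h$. Thus $\sigma_{t+1}\le V(1+\gamma|I|)+(1-h)\sigma_t$, and by induction

$$X_m(I)\le V(1+\gamma|I|)\,\frac{1-(1-h)^m}{h}\le(1+\gamma|I|)\,\mathcal N_m(H_k,b).$$

Averaging over $M$ and applying (2) completes the proof. ∎

**The greedy assortment.** Our second guarantee has no multiplicative loss at the threshold. Let $L=5C/11$.

**Lemma 2.5.** *Let $C\ge5$. For every $k$,*

$$r_k\int_{z_k}^C\Big(1-\frac{z-z_k}{L}\Big)^+x(z)\,dz\le A.$$

To prove it, write $V=V(G_k)$ and $\psi_i=\psi_i(G_k)$, and consider the allocation

$$b_i=1+\frac{B\psi_i}{V}\qquad(i\in G_k).$$

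Its total is at most $C$, since $|G_k|\le C-B$. Fix $m\ge1$, and put

$$y=mV,\qquad \alpha=\min\Big\{1,\frac{y}{2B}\Big\}\in(0,1].$$

We use two claims. The first controls stock-outs. The second controls coverage and is proved in Appendix A.2.

**Claim 2.6.** $\mathcal N_m(G_k,b)\ge(1-\alpha)y+B\alpha^2$.

*Proof.* For an integer $Y\ge0$ and a real $u>0$,

$$(Y-1-u)^+\le\frac{Y(Y-1)}{4u}.$$

This is trivial for $Y=0$. For $Y\ge1$, it follows from $(Y-1)^2-4u(Y-1-u)=(Y-1-2u)^2\ge0$.

Apply this inequality with $u=B\psi_i/V$ to each product with $\psi_i>0$. Given $M=m$, we have $\mathbb E[Y_i(Y_i-1)]\le m^2\psi_i^2$, so

$$\mathcal N_m(G_k,b)\ge\sum_{i\in G_k}\Big(m\psi_i-\frac{m^2V\psi_i}{4B}\Big)=y-\frac{y^2}{4B}.$$

When $y\le2B$, this is the claim. When $y>2B$, multiply every binomial success probability by $2B/y$ and keep $b$ fixed. This can only decrease the truncated expectations. The same computation then gives the lower bound $2B-B=B$, which is the claim for $\alpha=1$. ∎

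**Claim 2.7.** *Let $s:(z_k,C]\to[0,\infty)$ be bounded and non-increasing, with $\int_{z_k}^C s(z)\,dz\le C-B$. Then*

$$y\ge\int_{z_k}^C\big(1-e^{-s(z)}\big)\,x_m(z)\,dz.$$

*Proof of Lemma 2.5.* Write $\zeta=(z-z_k)/L$. By (2), it suffices to show that

$$\mathcal N_m(G_k,b)\ge\int_{z_k}^C(1-\zeta)^+x_m(z)\,dz \tag{6}$$

for every $m\ge1$, as both sides vanish for $m=0$.

Let $\lambda=\sqrt{2B/L}$. We have $B/C\in[5/16,7/16]$. Indeed, for $C\ge8$ this follows from $|B/C-3/8|\le1/(2C)$, and for $C=5,6,7$ the values of $B$ are $2,2,3$. Consequently, $\lambda^2=22B/(5C)$ lies in $[1.375,1.925]$, and $\lambda\in[7/6,7/5]$.

*Case 1: $\lambda\alpha\ge1$.* By Claim 2.6, the left side of (6) is at least $B\alpha^2\ge B/\lambda^2=L/2$. The right side is at most $L/2$, since $x_m\le1$.

*Case 2: $\lambda\alpha<1$.* Here $\alpha<1$, and we split the weight as

$$(1-\zeta)^+=(1-\alpha)\,\pi(\zeta)+(\lambda\alpha-\zeta)^+,\qquad \pi(\zeta)=\frac{\min\{1-\lambda\alpha,\,(1-\zeta)^+\}}{1-\alpha}.$$

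The function $\pi$ is non-increasing, vanishes for $\zeta\ge1$, and satisfies $\pi(0)<1$. Appendix A.3 verifies that

$$L\int_0^1-\ln(1-\pi(\zeta))\,d\zeta\le C-B. \tag{7}$$

Hence, Claim 2.7 applies to $s=-\ln(1-\pi)$, and gives

$$(1-\alpha)\int_{z_k}^C\pi(\zeta)\,x_m(z)\,dz\le(1-\alpha)\,y.$$

For the other part of the weight, $x_m\le1$ gives

$$\int_{z_k}^C(\lambda\alpha-\zeta)^+x_m(z)\,dz\le\frac{L\lambda^2\alpha^2}{2}=B\alpha^2.$$

Adding these two inequalities and using Claim 2.6 proves (6). ∎

### 2.3 Price differentiation

We now sum over thresholds, beginning with the multiplicative bound.

*Proof of Theorem 2.2.* Integrating (4) gives $\mathrm{Rev}\le CA$. For $C\ge2$, Lemma 2.4 gives $X((z_k,C])\le(1+\gamma C)A/r_k$. Substituting into (3) yields $\mathrm{Rev}\le(1+\gamma C)\Delta A$. For the last assertion, use the first bound when $C\le2$, and note that $1+\gamma C\le2.5015$ when $C\ge3$. ∎

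*Proof of Theorem 2.1.* If $C\le4$, then $\mathrm{Rev}\le4A\le(\Delta+3)A$. Assume from now on that $C\ge5$.

**Writing the discount in terms of windows.** For $w\in(0,C)$, let $I_w=(w,\min\{w+L,C\}]$. For a point $z\in(z_k,C]$, the set of $w>z_k$ with $z\in I_w$ has length $\min\{L,z-z_k\}$. Lemma 2.5 and Fubini's theorem therefore give

$$X\big((z_k,C]\big)\le\frac{A}{r_k}+\int_{z_k}^C\min\Big\{1,\frac{z-z_k}{L}\Big\}x(z)\,dz=\frac{A}{r_k}+\frac1L\int_{z_k}^C X(I_w)\,dw.$$

Multiply by $r_k-r_{k-1}$ and sum over $k$. The coefficients of $X(I_w)$ add up to $q(w)/L$, so (3) implies

$$\mathrm{Rev}\le\Delta A+\frac1L\int_0^C q(w)\,X(I_w)\,dw. \tag{8}$$

**Bounding each window.** If $q(w)=r_k$, then $w>z_k$ and $I_w\subseteq(z_k,C]$. By Lemma 2.4,

$$q(w)X(I_w)\le(1+\gamma|I_w|)\,A.$$

For $w>C-1$, the window is $(w,C]$ and lies within the last unit. In this range, (4) gives the better bound $q(w)X(I_w)\le(C-w)A$.

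**Conclusion.** Since $\int_0^C|I_w|\,dw=LC-L^2/2$, the last term of (8) is at most

$$\frac AL\Big(C-\frac12+\gamma\Big(LC-\frac{L^2}{2}\Big)\Big)=A\Big(\frac{11}{5}-\frac{11}{10C}+\frac{17}{22}\,\gamma C\Big). \tag{9}$$

For $C\ge5$,

$$\frac{17}{22}\,\gamma C\le0.78+\frac{0.78}{C-1}\le0.78+\frac{11}{10C}.$$

Thus (9) is at most $2.98A$, and $\mathrm{Rev}\le(\Delta+3)A$. The policy was arbitrary and $\mathbb E[\mathcal R(U)]\ge A$, so the theorem follows from (1). ∎

### 2.4 Refined performance guarantee

A *clairvoyant policy* stocks at most $C$ units, and then sees $M$ and all preference lists before assigning at most one listed unit to each customer.

**Corollary 2.8.** *In the setting of Theorem 2.1, the expected revenue of every clairvoyant policy is at most $(\Delta+4)\,\mathbb E[\mathcal R(U)]$.*

*Proof.* Inequality (4) remains valid, which settles the case $C\le4$. The bound $X_m(I)\le m(V(S)+\delta|I|)$ also remains valid: in the proof of Lemma 2.3, count all units rather than the remaining ones. The proofs of Claim 2.7 and Lemma 2.5 use no other property of the policy, apart from $x_m\le1$.

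It remains to replace Lemma 2.4. In the notation of its proof, (5) gives $\mathcal N_m(H_k,b)\ge Cmh/(1+mh)$. For $m\ge1$, using $X_m(I)\le|I|$,

$$\frac{X_m(I)}{\mathcal N_m(H_k,b)}\le\frac{X_m(I)}{mV}+\frac{X_m(I)}{C}\le1+\gamma|I|+\frac{|I|}{C}\le1+2\gamma|I|.$$

Hence, Lemma 2.4 holds with $2\gamma$ in place of $\gamma$. For $C\ge5$, expression (9) becomes at most

$$A\Big(3.76+\frac{1.56}{C-1}-\frac{1.1}{C}\Big)\le3.93A.\qquad∎$$

Against either benchmark, the term $\Delta$ cannot be reduced. This follows from the standard equal-revenue construction, which we recall in Appendix A.4.

**Proposition 2.9.** *For all prices $0<r_1<\dots<r_K$ and every $C\ge K$, there is an instance with these prices and a single customer in which $\mathrm{OPT}^+\ge\Delta\cdot\mathrm{OPT}$.*

For these prices and capacities, the worst-case value of $\mathrm{OPT}^+/\mathrm{OPT}$ therefore lies between $\Delta$ and $\Delta+3$.

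## 3 Concluding Remarks

**The additive term.** We have not determined the best additive constant. It cannot be dropped altogether: under uniform prices $\Delta=1$, whereas a factor below $e/(e-1)$ is NP-hard to attain (Feige 1998). Our bounds do not reach $e/(e-1)$ in that case.

**Unknown demand.** The candidate assortments do not depend on the demand distribution, but their inventory levels and the final comparison do. It would be interesting to know how much is lost when the inventory must be chosen without this information.

## A Additional Proofs

### A.1 Termination of the local search

Consider the potential $P(S)=V(S)(1-1/C)^{|S|}$. When product $i$ is removed,

$$V(S\setminus\{i\})\ge V(S)-\psi_i(S)>(1-1/C)V(S),$$

so $P$ increases. The only product of a singleton is never removed, so $S$ stays non-empty. Each addition multiplies $P$ by more than $(1+\gamma)(1-1/C)=1+0.001/C$.

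Let $v^*=\max_{i\in\mathcal P_k}V(\{i\})$. Initially $P\ge v^*/2$, and at all times $P\le v^*|S|(1-1/C)^{|S|}\le Cv^*$. There are thus $O(C\log C)$ additions, and at most as many removals. ∎

### A.2 Proof of Claim 2.7

Let $S_\ell$ be the greedy assortment after $\ell$ steps. Define $f(\ell)=mV(S_\ell)$ for $\ell=0,\dots,C-B$, and interpolate linearly. Then $f$ is non-decreasing, $f(0)=0$ and $f(C-B)=y$.

For $\tau\in(\ell,\ell+1)$, the slope $f'(\tau)$ is $m$ times the largest marginal gain at $S_\ell$. By Lemma 2.3, every interval $I\subseteq(z_k,C]$ satisfies

$$X_m(I)\le f(\ell)+|I|f'(\tau)\le f(\tau)+|I|f'(\tau). \tag{10}$$

The claim is trivial if $z_k=C$. Otherwise, let $\bar s=\sup s$. For $v\in[0,\bar s]$, define

$$J_v=\{z:s(z)>v\},\qquad T(v)=\int_{z_k}^C(s(z)-v)^+dz.$$

Each $J_v$ is an interval, of positive length when $v<\bar s$. The function $T$ is Lipschitz and strictly decreasing, with $T(0)\le C-B$, $T(\bar s)=0$, and $T'(v)=-|J_v|$ almost everywhere. It takes integer values at finitely many points. So, for almost every $v$, inequality (10) gives

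$$-\frac{d}{dv}\Big[e^{-v}f(T(v))\Big]=e^{-v}\Big(f(T(v))+|J_v|\,f'(T(v))\Big)\ge e^{-v}X_m(J_v).$$

The function in brackets is Lipschitz. Integrating over $[0,\bar s]$ yields

$$y\ge f(T(0))\ge\int_0^{\bar s}e^{-v}X_m(J_v)\,dv=\int_{z_k}^C\big(1-e^{-s(z)}\big)x_m(z)\,dz.\qquad∎$$

### A.3 Proof of inequality (7)

Let $\Lambda=\ln\frac{1-\alpha}{(\lambda-1)\alpha}$. The integrand equals $\Lambda$ on $[0,\lambda\alpha]$, and equals $\ln\frac{1-\alpha}{\zeta-\alpha}$ on $[\lambda\alpha,1]$. The integral is therefore

$$\lambda\alpha\Lambda+\big(1-\lambda\alpha-(\lambda-1)\alpha\Lambda\big)=1-\lambda\alpha+\alpha\Lambda.$$

By the tangent inequality $\ln\xi\le\xi/12+\ln12-1$, this is at most

$$1+\frac{1}{12(\lambda-1)}+\alpha\Big(\ln12-1-\lambda-\frac{1}{12(\lambda-1)}\Big).$$

The coefficient of $\alpha$ is negative, since

$$\lambda+\frac1{12(\lambda-1)}\ge1+\frac{2}{\sqrt{12}}>1.57\qquad\text{and}\qquad\ln12-1<1.49.$$

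Next, the function $\frac{\lambda^2}{2}+1+\frac{1}{12(\lambda-1)}$ is convex for $\lambda>1$. Its values at $7/6$ and $7/5$ are below $2.181$ and $2.189$, respectively, so it is below $11/5$ on $[7/6,7/5]$. The left side of (7) is thus at most $L(11/5-\lambda^2/2)=C-B$. ∎

### A.4 Proof of Proposition 2.9

Take $K$ products, with product $k$ priced at $r_k$. The customer has the list $(1,\dots,k)$ with probability $r_1(1/r_k-1/r_{k+1})$, where $1/r_{K+1}=0$.

If $k$ is the cheapest product stocked, she buys it with probability $r_1/r_k$ and otherwise buys nothing. Hence $\mathrm{OPT}=r_1$. An adaptive policy can stock one unit of every product and sell the last product on her list. It earns

$$r_1\sum_{k=1}^K\Big(1-\frac{r_k}{r_{k+1}}\Big)=r_1\Delta.\qquad∎$$
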